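# Zero-error group testing for connected communities in one round

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population consists of $F$ families of $M$ members, and all infections lie in $k$ of the families. We ask how many non-adaptive tests identify every infected member with zero error. For every $F$ and $k$ we determine the optimal number of tests per person as $M\to\infty$. In particular, individual testing is optimal for all family sizes if and only if $F\le k^2-k+1$. When there are many families and they are large enough, the optimum is $(1+o(1))k^2M$, with no factor $\log F$. Designs built from identity blocks need at least $M\log_2F$ tests, so they lose an unbounded factor. The lower bound rests on a sharp inequality for hypergraph transversals, and the designs are related to Ruzsa–Szemerédi graphs.

## 1 Introduction

Non-adaptive group testing fixes all pools in advance and runs them in parallel. It is expensive when no error is allowed: it cannot beat individual testing once the number of infected members is well above the square root of the population size [4, 5].

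Nikolopoulos, Srinivasavaradhan, Guo, Fragouli and Diggavi [1] showed that a known family structure can reduce the cost of testing. Their non-adaptive matrix has two parts. The first, $\mathbf G_1$, finds the infected families. The second, $\mathbf G_2$, is assembled from $M\times M$ identity blocks and finds the infected members. They accept false positives, arguing that zero error would force $\mathbf G_2$ to have one test per person [1, Lemma 7]. That argument infects all the pool-mates of some member. In the combinatorial model this need not be allowed, because the pool-mates may come from too many families.

Consider, then, a school in which an outbreak is confined to $k$ classes, but may have reached any number of students in each. *How many tests identify every infected student, with certainty and in one round? Are identity blocks the right way to arrange them?*

We prove the following for a population of $n=FM$ members.

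- The optimum lies between $\rho n$ and $\rho n+F!$, where $\rho=\rho(F,k)$ is given explicitly in (1). If $k$ divides $F-1$, then $\rho=\min\{1,k^2/(F+k-1)\}$.
- If $F\to\infty$, the optimum is $(1+o(1))M\min\{F,k^2\}$ once $M$ is large enough. For fixed $k$, it suffices that $M\ge F^{\omega(\log\log F)}$, and it is necessary that $M\ge F^{\Omega(1)}$.
- For fixed $k$ and all $F$ and $M$, the optimum has order $M(1+\log F/\log M)$, up to a factor $\log\log M$. Identity blocks need order $M\log F$.
- Knowing the number $k_m$ of infected members per infected family leaves $\rho$ unchanged when $3\sqrt n+1\le k_m<M$. The scale $\sqrt n$ is best possible.

Section 2 sets up the problem. Sections 3 and 4 contain the lower bounds and the designs, and Section 5 evaluates the formulas.

**Note:** All proofs are deferred to the Appendix.

## 2 Background and notation

### 2.1 Traditional group testing

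A test is a set of members, and it is positive exactly when it contains an infected member. The COMP decoder clears every member who appears in a negative test and declares the others infected. A binary matrix is *$d$-disjunct* if, for each column and any at most $d$ other columns, some row has a one in that column and zeros in the others. Logarithms are in base 2.

**Known results.**

- There are $d$-disjunct matrices with $N$ columns and $\min\{N,O(d^2\log N)\}$ rows. For $d\ge2$ and large $N$, $\Omega(d^2\log N/\log d)$ rows are necessary [4, 5, 6].
- Erdős, Frankl and Füredi [5] conjectured that a $d$-disjunct matrix with more columns than rows has at least $(d+1)^2$ rows. Huang and Liu [7] recently proved the asymptotic form, and Hu and Zhang [8] the strong form.

### 2.2 Community and infection models

Throughout, $F\ge k\ge2$, $M\ge2$ and $n=FM$. Our $k$ is the number of infected *families*, written $k_f$ in [1].

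- **Combinatorial model.** Exactly $k$ families are infected, and each contains an arbitrary nonempty set of infected members. A matrix is *zero-error* if different infected sets give different outcomes. Let $T^*=T^*(F,M,k)$ be the least number of rows of such a matrix.
- **Symmetric model.** In addition, each infected family has exactly $k_m$ infected members, and $k_m$ is known. The optimum is denoted $T^*_{k_m}$.

A family is *present* in a test if one of its members is. A test is a *solo test* of member $i$ if it contains $i$ and nobody else from the family of $i$. Member $i$ is *isolated from* a set $\mathcal D$ of other families if some solo test of $i$ has no family of $\mathcal D$ present. We call $i$ *isolated* if this holds whenever $|\mathcal D|\le k-1$. A matrix is *isolating* if all members are isolated.

**Lemma 1.** *(a) Every zero-error matrix for the combinatorial model is isolating.*

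*(b) Let $\mathbf G_1$ pool whole families according to a $k$-disjunct matrix, and let $\mathbf G_2$ be isolating. Then COMP, applied to the tests of both, is correct whenever at most $k$ families are infected.*

The matrix $\mathbf G_1$ costs only $\min\{F,O(k^2\log F)\}$ tests, so the problem is to design $\mathbf G_2$.

### 2.3 Other related work

Most later work on correlated infections allows adaptivity or a small error probability [2, 17, 18, 19]. Gonen, Langberg and Sprintson [16] study zero error for arbitrary set systems. Their bound $O(d\log|E|)$, for $|E|$ candidate sets of size at most $d$, gives $O(k^2M(M+\log F))$ here. The best upper bound we know of is the simple one, $O(k^2M\log F)$, which takes $\mathbf G_2=\mathbf B\otimes I_M$ with $\mathbf B$ disjunct. We know of no earlier treatment of $T^*$ itself.

Our methods have two close antecedents. The first is the weighted covering inequality of Hu and Zhang [8]. In dual form, it says that $\sum_E1/\mu(E)\ge\tau^2$ for every probability measure $\mu$ on the vertices of a hypergraph with transversal number $\tau$. Lemma 2 is a finite version that is exact including rounding, and it implies theirs by duplicating vertices. Like theirs, its proof reduces to a critical connected hypergraph.

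The second is the theory of Ruzsa–Szemerédi graphs, whose edges split into large induced matchings. For $k=2$ and designs with exactly two solo tests per member, Theorems 1 and 3 amount to a sharp bound of Fox, Huang and Sudakov [13]. The design in Section 4.2 adapts the construction of Fischer et al. [11], as sharpened by Goel, Kapralov and Khanna [12]. Assadi, Sundaresan and Yazdanyar [14] extended that construction from edges to $k$-cliques and singled out the density $1/k^2$ for such graphs. We claim no novelty for this geometry. Our lower bounds apply to all test matrices, whether or not they come from graphs.

## 3 Lower bounds on the number of tests

Define
$$
\varphi(N,k)=\min\Big\{\sum_{j=1}^k\frac1{x_j+1}:\ x_j\in\mathbb Z_{\ge0},\ \sum_jx_j=N\Big\},\qquad
\rho(F,k)=\min\{1,\varphi(F-1,k)\}. \tag{1}
$$
By convexity, the minimum is attained when the $x_j$ differ by at most one. Writing $N/k=s+\theta$ with $s$ an integer and $0\le\theta<1$, we get
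$$
\varphi(N,k)=k\Big(\frac{1-\theta}{s+1}+\frac{\theta}{s+2}\Big)=\frac{k^2}{N+k}\Big(1+\frac{\theta(1-\theta)}{(s+1)(s+2)}\Big). \tag{2}
$$

**Theorem 1 (Per-person bound).** *A matrix with $n'$ isolated members has at least $\rho(F,k)\,n'$ tests. In particular, $T^*\ge\rho(F,k)\,n$.*

The proof divides the cost of each test equally among the families present. The next lemma then shows that every isolated member pays at least $\rho$. The *transversal number* of a list of sets is the least number of points needed to meet all of them.

**Lemma 2.** *Let $\mathcal H$ be a nonempty finite list of nonempty subsets of an $N$-element set, with transversal number $\tau$. Then $W(\mathcal H)=\sum_{E\in\mathcal H}\frac1{|E|+1}$ satisfies*
$$
W(\mathcal H)\ge\frac{\tau^2}{N+\tau}\qquad\text{and}\qquad W(\mathcal H)\ge\min\{1,\varphi(N,\tau)\}.
$$

When $F$ is much larger than $M$, a second bound is stronger. It adapts Ruzsa's argument for disjunct matrices [6].

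**Theorem 2 (Many-families bound).** *With $\kappa=\lfloor k^2/4\rfloor$,*
$$
T^*\ge\kappa M\Big(\frac{\log(F/2)}{\log(e\kappa M)}-1\Big).
$$

Call a matrix a *block design* if $\mathbf G_1$ pools one fixed mixed sample per family and $\mathbf G_2=\mathbf B\otimes I_M$ for some binary matrix $\mathbf B$. This includes the designs of [1], and also allows a family to use several blocks.

**Lemma 3 (Block designs).** *In a zero-error block design, $\mathbf B$ is $(k-1)$-disjunct. In particular, the design has at least $M\log F$ tests.*

**Observations:** (a) The function $\varphi(N,k)$ is strictly decreasing in $N$ and equals 1 at $N=k(k-1)$. So $\rho=1$ exactly when $F\le k^2-k+1$, and in that range not even one test can be saved.

(b) For fixed $k$, Theorem 2 shows that $T^*=O(M)$ requires $M\ge F^{\Omega(1)}$.

## 4 Algorithms

All our designs use the matrix $\mathbf G_1$ and the COMP decoder of Lemma 1. In a block design, all members of a family meet the same other families. We instead give different members different neighbors, subject to one rule:

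> **(P)** Each member has $k$ solo tests, and no other family is present in two of them.

Any $k-1$ other families miss one of these $k$ tests, so (P) makes the matrix isolating.

### 4.1 The partition design

Each member of a family $f$ is assigned a partition of the other $F-1$ families into $k$ nearly equal parts, and shares one test with each part. Using all partitions equally often makes these demands fit together exactly.

For example, let $F=5$, $k=2$ and $M=3$, and take one test for each of the ten triples of families. The three members of $f$ correspond to the three ways of splitting the other families into two pairs $B_1,B_2$. Each member joins the tests $\{f\}\cup B_1$ and $\{f\}\cup B_2$.

For five classes of 30 students, ten copies of this design and five family tests give 105 tests. Theorem 1 requires 100, and any block design requires at least 120.

**Theorem 3 (Exact cost per person).** *For all $F$, $M$ and $k$,*
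$$
\rho(F,k)\,n\le T^*\le\rho(F,k)\,n+F!.
$$
*If $(F-1)!$ divides $M$, the term $F!$ can be replaced by $F$. Hence $T^*/n\to\rho(F,k)$ as $M\to\infty$, and $T^*=n$ holds for every $M$ if and only if $F\le k^2-k+1$.*

### 4.2 The grid design

The partition design needs very large families. To reduce their size, we index the tests by points of a high-dimensional grid. Each family occupies a periodic pattern of stripes. Each of its members is a $k$-term arithmetic progression that crosses the family's own stripes and runs almost parallel to those of every other family.

**Theorem 4.** *For every integer $m\ge2$, there is an isolating matrix with at most*
$$
(1-1/m)^{-2}k^2M+\Lambda
$$
*tests, where $\Lambda=\Lambda(F,k,m)$ satisfies $\log\Lambda=O\big(k^2m^2\log F\cdot\log(km\log F)\big)$. Consequently, if $F\to\infty$ and $k^2\log F\cdot\log(k\log F)=o(\log M)$, then*
$$
T^*=(1+o(1))\,M\min\{F,k^2\}.
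$$

**Observations:** (a) In this regime, two rounds need $(1+o(1))kM$ tests: run $\mathbf G_1$, then test the members of infected families individually. The counting bound shows that this is optimal. So for $F\ge k^2$, giving up the second round multiplies the cost by $(1+o(1))k$.

(b) For fixed $k$, block designs lose a factor $\Omega(\log F)$ in this regime, by Lemma 3.

### 4.3 Arbitrarily many families

When $F$ is too large for Theorem 4, we hash the families into fewer classes, apply the grid design to the classes, and repeat.

**Theorem 5.** *For each $k$ there are constants $c_k,C_k>0$ such that, for all $F\ge k$ and $M\ge4$,*
$$
c_kM\Big(1+\frac{\log F}{\log M}\Big)\le T^*\le C_kM\Big(1+\frac{\log F\cdot\log\log M}{\log M}\Big).
$$

So block designs lose a factor $\Omega_k(\log M/\log\log M)$ for every $F\ge M$.

**Observations:** We do not remove the factor $\log\log M$ in general. Appendix B.4 proves two facts about it for $k=2$.

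(a) If $F\to\infty$ first and then $M\to\infty$, we have $T^*=(1+o(1))M\log F/\log M$. The upper bound follows from a theorem of Gargano, Körner and Vaccaro [15].

(b) Ruzsa–Szemerédi graphs are unavoidable near the optimum. For large $F$, every zero-error matrix with $T\le4.25M$ tests yields a graph on $T$ vertices whose edges split into at least $F/4$ induced matchings, each of size at least $M/4$.

### 4.4 A known number of infected members

**Theorem 6 (Symmetric model).** *Fix $F$ and $k$, and let $M\to\infty$.*

*(i) If $3\sqrt n+1\le k_m\le M-1$, then $T^*_{k_m}=\rho(F,k)\,n+O(\sqrt n)$.*

*(ii) If $k_m=o(\sqrt n)$, then $T^*_{k_m}=o(n)$.*

Thus the limiting cost per person is the same whether infected families are known to be 1% infected or 99% infected.

## 5 Numerical evaluation

The table gives the limit of $T/M$ as $M\to\infty$ for $k=2$. The block row follows from Lemma 3 and Sperner's theorem: it is the least $b$ with $\binom b{\lfloor b/2\rfloor}\ge F$. The last row is $F\rho(F,2)$. These are evaluations of formulas, not simulations.

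| Families $F$ | 3 | 4 | 5 | 20 | 200 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Individual testing | 3 | 4 | 5 | 20 | 200 | $F$ |
| Best block design | 3 | 4 | 4 | 6 | 10 | $\sim\log F$ |
| Best design | 3 | 3.33 | 3.33 | 3.82 | 3.98 | 4 |

For small $F$ the gain appears at realistic family sizes, as in Section 4.1. For large $F$, our designs need families far larger than those met in practice.

## 6 Conclusions

When infections are confined to $k$ large families, zero-error testing in one round costs exactly $\rho(F,k)$ tests per person in the limit. This beats individual testing as soon as $F>k^2-k+1$. For fixed $k$ and growing $F$, identity blocks miss the optimum by an unbounded factor.

We have not settled the factor $\log\log M$ in Theorem 5, the dependence on $k$ in that theorem, or the transition at $k_m\asymp\sqrt n$ in Theorem 6.

# Appendix

## A Appendix for Sections 2 and 3: The lower bounds

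### A.1 Proof of Lemma 1

(a) Let $i$ belong to family $f$. It suffices to consider sets $\mathcal D$ of exactly $k-1$ other families. Let $X$ consist of all members of $f$ and of the families in $\mathcal D$. Since $M\ge2$, both $X$ and $X\setminus\{i\}$ are admissible infected sets. A test that distinguishes them meets $X$ in exactly $\{i\}$, so it isolates $i$ from $\mathcal D$.

(b) COMP never clears an infected member. The members of a non-infected family lie in a negative test of $\mathbf G_1$. A healthy member of an infected family is isolated from the other infected families, and so lies in a negative test of $\mathbf G_2$. ∎

### A.2 Proof of Lemma 2

Call the sets in $\mathcal H$ edges. We say that $\mathcal H$ is *critical* if deleting any edge lowers its transversal number. It is *connected* if its edges cannot be divided into two nonempty classes with disjoint unions. We use the hypergraph form of a theorem of Gallai.

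> **Fact [9, 10].** A connected critical hypergraph with transversal number $\tau$ has at least $2\tau-1$ edges.

This is the theorem of [10], applied to the hereditary hypergraph whose vertices are the edges of $\mathcal H$ and whose hyperedges are the collections of edges with a common point.

We prove both inequalities by induction on $N+|\mathcal H|$. Write $W=W(\mathcal H)$. If $\tau=1$, then $W\ge1/(N+1)$, which gives both. Let $\tau\ge2$.

*Case 1: $\mathcal H$ is not critical.* Delete an edge without changing $\tau$ and apply induction.

*Case 2: $\mathcal H$ is not connected.* Divide it into two nonempty lists on disjoint ground sets, with $N_1+N_2=N$, $\tau_1+\tau_2=\tau$ and $W_1+W_2=W$. Induction and Cauchy–Schwarz give
$$
W\ge\frac{\tau_1^2}{N_1+\tau_1}+\frac{\tau_2^2}{N_2+\tau_2}\ge\frac{\tau^2}{N+\tau}.
$$
If $W<1$, then $W_1,W_2<1$. Induction then gives $W\ge\varphi(N_1,\tau_1)+\varphi(N_2,\tau_2)$, which is at least $\varphi(N,\tau)$ by (1).

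*Case 3: $\mathcal H$ is critical and connected.* For each point $v$, the edges avoiding $v$ lie in a set of $N-1$ points and have transversal number at least $\tau-1$. The function $x^2/(N-1+x)$ is increasing for $x>0$, so induction gives
$$
W-\sum_{E\ni v}\frac1{|E|+1}\ge\frac{(\tau-1)^2}{N+\tau-2}.
$$
Sum over $v$. By the Fact, $\sum_E\frac{|E|}{|E|+1}=|\mathcal H|-W\ge2\tau-1-W$. Therefore
$$
(N+1)W\ge2\tau-1+\frac{N(\tau-1)^2}{N+\tau-2}
=\tau^2-\frac{(\tau-1)^2(\tau-2)}{N+\tau-2}
\ge\tau^2-\frac{(\tau-1)^2\tau}{N+\tau}.
$$
The last expression equals $\big(\tau^2(N+1)+\tau(\tau-1)\big)/(N+\tau)$. Hence
$$
W\ge\frac{\tau^2}{N+\tau}\Big(1+\frac{\tau-1}{\tau(N+1)}\Big), \tag{3}
$$
which proves the first inequality.

For the second, suppose that $W<1$. Then (3) gives $N>\tau^2-\tau$, so $s=\lfloor N/\tau\rfloor$ satisfies $s+1\ge\tau$. Also $N+1\le(s+1)\tau\le(s+1)^2$. Thus
$$
\frac{\tau-1}{\tau(N+1)}\ge\frac1{2(s+1)^2}\ge\frac{\theta(1-\theta)}{(s+1)(s+2)}
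$$
for every $\theta\in[0,1]$. Comparing (3) with (2) gives $W\ge\varphi(N,\tau)$. ∎

### A.3 Proof of Theorem 1

Let $d_t$ be the number of families present in test $t$. The *charge* of a member is $\sum1/d_t$, taken over its solo tests. A test is solo for at most one member of each family present. So the charges of all members sum to at most the number of tests.

Let $i$ be an isolated member of family $f$. It has at least one solo test. For each solo test $t$, let $E_t$ be the set of families other than $f$ that are present in $t$, so that $d_t=|E_t|+1$.

If some $E_t$ is empty, the charge of $i$ is at least 1. Otherwise, isolation says that the sets $E_t$, which lie in a ground set of size $F-1$, have transversal number $\tau\ge k$. By Lemma 2 the charge is at least $\min\{1,\varphi(F-1,\tau)\}$. Merging parts in (1) shows that $\varphi(F-1,\tau)\ge\varphi(F-1,k)$.

So every isolated member has charge at least $\rho(F,k)$. The bound on $T^*$ follows from Lemma 1(a). ∎

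### A.4 Proof of Theorem 2

Take an isolating matrix with $T$ tests. Put $u=\lfloor k/2\rfloor$ and $v=k-u$, so that $uv=\kappa$, and let $s=\lceil T/(\kappa M)\rceil$.

While some family is present in more than $T/u$ undeleted tests, delete that family and those tests. This happens at most $u-1$ times, so at least $F/2$ families remain.

Let $f$ be a remaining family. Its members have disjoint sets of solo tests, so some member $i$ has at most $T/(uM)$ undeleted solo tests. Divide these into at most $v$ nonempty parts, each of size at most $s$.

Suppose that, for every part, some family other than $f$ were present in all tests of that part. These families and the deleted ones number at most $v+u-1=k-1$, and together they meet every solo test of $i$. This contradicts isolation.

So for some part, $f$ is the only family present in all its tests. That part determines $f$. Since $1\le s\le T$,
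$$
F/2\le\sum_{j=1}^s\binom Tj\le(eT/s)^s\le(e\kappa M)^s.
$$
Take logarithms and use $s\le T/(\kappa M)+1$. ∎

### A.5 Proof of Lemma 3

Each family $f$ has a member with no solo test in $\mathbf G_1$. Indeed, any member will do if the mixed sample of $f$ has at least two members. Otherwise, take a member outside the sample.

By Lemma 1(a), this member is isolated by the tests of $\mathbf B\otimes I_M$. So for any $k-1$ other families, some row of $\mathbf B$ contains $f$ and none of them. In particular, the $F$ columns of $\mathbf B$ are distinct, and $\mathbf B$ has at least $\log F$ rows. ∎

## B Appendix for Section 4: The designs

### B.1 Proof of Theorem 3

The lower bound is Theorem 1. If $\rho=1$, test everyone individually. Otherwise, let $x_1,\dots,x_k$ attain $\varphi(F-1,k)=\rho$.

First suppose that $M=M_0:=(F-1)!$. Label the members of each family $f$ by the orderings of the other $F-1$ families. Cut each ordering into consecutive segments $B_1,\dots,B_k$ of sizes $x_1,\dots,x_k$.

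For every $j$ and every set $S$ of $x_j+1$ families, create $c_j=x_j!\,(F-1-x_j)!$ tests of type $(j,S)$. For each $f\in S$, exactly $c_j$ members of $f$ have $B_j=S\setminus\{f\}$ as a set. Place one of them in each of these tests.

Every member now has $k$ solo tests, and the other families present in them form the disjoint sets $B_1,\dots,B_k$. So (P) holds. The number of tests is
$$
\sum_j\binom F{x_j+1}c_j=\sum_j\frac{F!}{x_j+1}=\rho FM_0 .
$$

For general $M$, use $\lfloor M/M_0\rfloor$ disjoint copies of this design. Test the remaining members individually; there are at most $F(M_0-1)$ of them. Finally, add one test per family as $\mathbf G_1$. The total is at most $\rho n+F!$, and it is $\rho n+F$ if $M_0$ divides $M$. The last assertion follows because $\rho=1$ exactly when $F\le k^2-k+1$. ∎

### B.2 Proof of Theorem 4

Set
$$
\lambda=\lceil2\log F\rceil,\quad w=km\lambda,\quad\Delta=6kmw,\quad L_0=kmw,\quad L=L_0+k-1 .
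$$

**Directions.** Divide $\{1,\dots,\Delta\}$ into $w$ groups of size $6km$. For each family $f$, form a set $S_f$ by choosing one element of each group, independently and uniformly. For $f\ne g$,
$$
\Pr\big(|S_f\cap S_g|\ge\lambda\big)\le\binom w\lambda(6km)^{-\lambda}\le(e/6)^\lambda<F^{-2}.
$$
So we can fix sets $S_f$ of size $w$ whose pairwise intersections have size less than $\lambda$. Let $\mathbf 1_f$ be the indicator vector of $S_f$, and put $\sigma_f(x)=\sum_{c\in S_f}x_c$.

**Tests and members.** Let $X=\{0,\dots,L-1\}^\Delta$. There is one test $(j,x)$ for each $j\in\{0,\dots,k-1\}$ and $x\in X$. Their number is $\Lambda=kL^\Delta$, which satisfies the stated bound.

The members of $f$ are the points $x\in X$ such that
$$
x_c<L_0\ \text{ for all }c\in S_f,\qquad \sigma_f(x)\bmod kw\in\{0,\dots,w-k\lambda-1\}.
$$
Member $x$ joins the tests $(j,x+j\mathbf 1_f)$ for $j=0,\dots,k-1$. These tests exist by the first condition. They are solo tests, because a test and a family determine $x$.

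Since $kw$ divides $L_0$, the residue of $\sigma_f$ is uniformly distributed over the points satisfying the first condition. So each family has
$$
M_0=L^\Delta\Big(\frac{L_0}L\Big)^w\frac{w-k\lambda}{kw}\ge\Big(1-\frac1m\Big)^2\frac{\Lambda}{k^2}
$$
members, where we used $(L_0/L)^w\ge1-wk/L_0=1-1/m$.

**Property (P).** If a family $g$ is present in a test $(j,y)$, then
$$
\sigma_g(y)\equiv jw+r\pmod{kw}\quad\text{for some }0\le r<w-k\lambda. \tag{4}
$$
Suppose that $g\ne f$ is present in both $(j,x+j\mathbf 1_f)$ and $(j',x+j'\mathbf 1_f)$, with $j<j'$. The two values of $\sigma_g$ differ by $(j'-j)|S_f\cap S_g|$, which lies in $[0,k\lambda)$.

By (4), this difference is congruent modulo $kw$ to $(j'-j)w+r'-r$. Since $1\le j'-j\le k-1$ and $|r'-r|<w-k\lambda$, that number lies strictly between $k\lambda$ and $kw-k\lambda$. This is a contradiction, so (P) holds.

**General $M$.** Use $\lceil M/M_0\rceil$ disjoint copies and discard the surplus members, which preserves isolation. This takes at most $(1-1/m)^{-2}k^2M+\Lambda$ tests.

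**Asymptotics.** Under the stated hypothesis, let $m\to\infty$ slowly enough that $\Lambda\le\sqrt M$. The matrix $\mathbf G_1$ costs $O(k^2\log F)=o(M)$ tests, so $T^*\le(1+o(1))k^2M$. Also $T^*\le FM$.

In the other direction, Theorem 1 and (2) give
$$
T^*\ge M\min\Big\{F,\frac{k^2F}{F+k-1}\Big\}.
$$
If $F\ge k^2$, then $k/F\le F^{-1/2}\to0$, and this bound is $(1-o(1))k^2M$. If $F<k^2$, then $k\to\infty$, and the bound is at least $(1-1/k)FM$. ∎

### B.3 Proof of Theorem 5

For the lower bound, combine Theorem 2 with $T^*\ge M$. The latter holds because the members of one family have distinct solo tests.

For the upper bound, we may assume that $M$ is large in terms of $k$. For bounded $M$, a block design with $O(k^2M\log F)$ tests suffices.

Choose an integer $Q\ge k^2$ with $\Lambda(Q,k,2)\le M$ and $\log Q=\Omega_k(\log M/\log\log M)$. Theorem 4 gives an isolating matrix $\mathbf A$ for $Q$ families of size $M$, with at most $(4k^2+1)M$ tests. We call its families *classes*.

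Take $\ell=\lceil2k\log F/\log Q\rceil$ independent uniformly random maps $h$ from the $F$ families to the $Q$ classes. Fix a family $f$ and a set $\mathcal D$ of $k-1$ others. The probability that $h(f)\in h(\mathcal D)$ for all $\ell$ maps is at most
$$
\big((k-1)/Q\big)^\ell<Q^{-\ell/2}\le F^{-k}.
$$
There are at most $F^k$ pairs $(f,\mathcal D)$. So we can fix the maps so that each pair has a map with $h(f)\notin h(\mathcal D)$.

For each map $h$, take a new copy of the tests of $\mathbf A$. In it, the $i$-th member of $f$ joins the tests of the $i$-th member of class $h(f)$. If $h(f)\notin h(\mathcal D)$, a test that isolates this class member from $h(\mathcal D)$ also isolates the $i$-th member of $f$ from $\mathcal D$.

The resulting matrix is therefore isolating, and Lemma 1(b) gives $T^*\le(4k^2+1)M\ell+O(k^2\log F)$. ∎

### B.4 The observations in Section 4.3

**(a)** We use the following case of the theorem in [15]. Given a finite loopless digraph, let $N(T)$ be the largest size of a set of words of length $T$ over its vertices with this property: for every ordered pair of distinct words and every arc $(a,b)$, some coordinate reads $(a,b)$. Then, with $h_2$ the binary entropy,
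$$
\lim_{T\to\infty}\frac{\log N(T)}T=\max_P\min_{(a,b)}\big(P(a)+P(b)\big)\,h_2\Big(\frac{P(a)}{P(a)+P(b)}\Big),
$$
where $P$ ranges over distributions on the vertices and $(a,b)$ over the arcs.

Take the vertices $0,\dots,M$ and the arcs $(i,0)$ for $i\ge1$. Give each family a word, whose $t$-th letter names the member it sends to test $t$, with $0$ meaning none. The property above says that the matrix is isolating for $k=2$.

Put $P(0)=\eta=1/\log M$ and $P(i)=(1-\eta)/M$. The limit is then at least $\frac{1-\eta}M\log(\eta M)=(1-o(1))\frac{\log M}M$. The matrix $\mathbf G_1$ adds only $O(\log F)$ tests. Theorem 2, with $\kappa=1$, gives the matching lower bound.

**(b)** Suppose a member has $a$ solo tests. Each other family misses one of them, so $\sum d_t\le(a-1)F+1$ over these tests. By Cauchy–Schwarz, the member's charge is at least $a^2/((a-1)F+1)$. This is $4/(F+1)$ for $a=2$. For $a\ne2$ and $F\ge4$, it is at least $9/(2F+1)$.

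The average charge is at most $4.25/F$. So a fraction at least $1/2-o(1)$ of all members have exactly two solo tests. For large $F$, it follows that at least $F/4$ families have at least $M/4$ such members each, since otherwise the fraction would be at most $7/16$.

For each such member of these families, join its two solo tests by an edge. The edges of one family form a matching. No other family is present in both ends of an edge, so the matchings are edge-disjoint and induced. ∎

### B.5 Proof of Theorem 6

**(i)** The upper bound follows from $T^*_{k_m}\le T^*$ and Theorem 3. For the lower bound, take a zero-error matrix for the symmetric model with $T\le n$ tests. Fix a family $f$ and a set $\mathcal D$ of $k-1$ others, and let $P$ be the set of all members of these $k$ families. We claim that at most $\sqrt n+1$ members of $f$ fail to be isolated from $\mathcal D$.

While some member of $P$ lies in more than $\sqrt n$ undeleted tests, add it to a set $Z$ and delete its tests. At the end, $|Z|\le\sqrt n$.

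If the claim fails, there are two members $i,i'\notin Z$ of $f$ that are not isolated from $\mathcal D$. At most $2\sqrt n$ undeleted tests contain exactly one of them. Each such test contains a further member of $P$, and we add one such member to $Z$. Now $Z\subseteq P\setminus\{i,i'\}$ and $|Z|\le3\sqrt n\le k_m-1$. Moreover, $Z$ meets every test that contains exactly one of $i,i'$.

Extend $Z$ to a set $X\subseteq P\setminus\{i,i'\}$ with $k_m-1$ members in $f$ and $k_m$ members in each family of $\mathcal D$. This is possible because $k_m\le M-1$. The sets $X\cup\{i\}$ and $X\cup\{i'\}$ are both admissible and give the same outcomes. This contradiction proves the claim.

There are at most $F^k$ pairs $(f,\mathcal D)$, so all but at most $F^k(\sqrt n+1)$ members are isolated. Theorem 1 gives $T\ge\rho\,\big(n-F^k(\sqrt n+1)\big)$.

**(ii)** Let $d=kk_m$, and use the Kautz–Singleton construction [3]. Choose the least prime $q\ge\max\{2d+1,n^{1/3}\}$. Give the members distinct polynomials of degree at most 2 over $\mathbb F_q$. For each of $2d+1$ fixed points $x$ and each $y\in\mathbb F_q$, pool the members whose polynomial takes the value $y$ at $x$.

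Each member lies in $2d+1$ tests and shares at most two with any other member, so the matrix is $d$-disjunct. It has $(2d+1)q=O(d^2+dn^{1/3})=o(n)$ tests. ∎
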